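# An Exponential Gap Between Randomized and Continuous Deterministic Mechanisms for Learning-Augmented Facility Location with $\ell_p$ Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strategyproof mechanisms that receive a prediction of an optimal location and place one facility in $\mathbb R^d$ to minimize total $\ell_p$ distance. Chan, Lin, and Wang determined the dimension-independent consistency and robustness of the coordinate-wise median with predictions (CMP). We study how far other mechanisms can improve on these guarantees.

First, we give a randomized mechanism that is strategyproof in expectation, $\frac32$-consistent, and $3$-robust for every $p$ and $d$, and indeed in every metric space. A variant is $\frac74$-consistent and $2$-robust.

Second, let $1<p<\infty$ with $p\ne2$, and consider deterministic strategyproof mechanisms that are continuous in the reports. Anonymity is not assumed. When $d\ge2^p$, every such mechanism that is $\frac32$-consistent has robustness at least $2^{p-4}-1$. Moreover, if such mechanisms are $\alpha$-consistent and $\beta$-robust in all dimensions, then CMP with a suitable confidence parameter is $\alpha$-consistent and $(2\beta+3)$-robust. CMP is therefore nearly optimal in this class, while randomization improves on the class by a factor exponential in $p$. An exponential lower bound also holds for randomized mechanisms that are strategyproof in each coordinate separately.

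## 1 Introduction

In mechanism design without money [16], a planner optimizes over information held by self-interested agents and cannot use payments to elicit it. Facility location is the standard example. Agents report their locations, each wants the facility close to her, and the planner wants to minimize the total distance.

**Facility Location in Several Dimensions.** On the line, a median is both strategyproof and optimal. In $\mathbb R^d$ with $\ell_p$ distances, Gravin and Jia [10] found the dimension-independent approximation ratio of the coordinate-wise median, which tends to $3$ as $p\to\infty$. Random dictatorship, which returns a uniformly random report, has ratio at most $2$ in every metric space [2].

**Facility Location with Predictions.** Agrawal et al. [1] gave the mechanism a prediction of an optimal facility. Its *consistency* is its ratio when the prediction is correct, and its *robustness* is its ratio over all predictions. Their mechanism $\mathsf{CMP}_c$ takes the coordinate-wise median of the $n$ reports together with $cn$ copies of the prediction.

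Chan, Lin, and Wang [6] analyzed this mechanism for all $\ell_p$ distances, extending the Euclidean bounds of [1, 10]. For $1<p<\infty$ and $q=\frac p{p-1}$, they proved that its dimension-independent consistency and robustness are $\Gamma_p(\frac{1-c}2)$ and $\Gamma_p(\frac{1+c}2)$, where

$$
\Gamma_p(\mu)=\left(1+\left[\max_{0\le a\le\mu}\frac{a^{1/p}+(\mu-a)/(1-\mu)}{(1-a)^{1/p}}\right]^{q}\right)^{1/q}. \tag{1.1}
$$

These guarantees deteriorate quickly with $p$. To reach any fixed consistency below $2$, and thus to beat random dictatorship when the prediction is correct, CMP needs robustness exponential in $p$. This leads to our question:

> *Is the exponential price of using a prediction specific to CMP, or does strategyproofness force it?*

### 1.1 Our Contributions

**Constant Bounds for Every $p$ and $d$.** We introduce *random dictatorship with predictions*, denoted $\mathsf{RDP}_\gamma$ for $\gamma\in[0,\frac12]$. It is strategyproof in expectation in every metric space, and its consistency and robustness are at most

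$$
\frac{3+\gamma}2\qquad\text{and}\qquad\left(\sqrt{3+3\gamma}-\sqrt\gamma\right)^2 .
$$

The endpoints of this curve are $(\frac32,3)$ and $(\frac74,2)$. To our knowledge, no earlier mechanism combined a fixed consistency below $2$ with a robustness bound independent of $p$ and $d$.

The mechanism chooses between the prediction and a random report by comparing the prediction's cost with the spread of the reports. An agent can shift this choice by lying. Her gain never exceeds her expected loss from having the false report selected.

**Exponential Lower Bounds in High Dimensions.** For $\alpha>1$, let

$$
\Lambda_p(\alpha)=(\alpha^q-1)^{-(p-1)}.
$$

For $1<p<\infty$ with $p\neq2$, we prove that every continuous deterministic strategyproof mechanism with consistency $\alpha$ has robustness at least $\frac12\min\{d,\Lambda_p(\alpha)\}-1$. For $\alpha=\frac32$ and $d\ge2^p$, this is at least $2^{p-4}-1$. We also show that CMP matches any dimension-independent guarantee $(\alpha,\beta)$ in this class, up to replacing $\beta$ by $2\beta+3$.

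The proof needs no characterization of strategyproof mechanisms. A robust mechanism ignores a small group of dissenters when everyone else agrees. We show that, for $p\ne2$, it must also ignore dissent by all the agents at once, provided few of them dissent in each coordinate.

Finally, for $1<p<\infty$ and $d\ge2^p$, a $\frac32$-consistent randomized mechanism that is strategyproof in each coordinate has robustness at least $2^{p-7}/p$. Thus, for large $p$, no report-independent lottery over CMP mechanisms and dictatorships attains our upper bound.

We do not prove that $\frac32$ is the best possible consistency, and our deterministic lower bound does not cover discontinuous mechanisms.

### 1.2 Additional Related Work

**Optimality of Median Mechanisms.** Border and Jordan [5] characterized strategyproof rules for separable preferences. Kim and Roush [13] treated continuous anonymous rules in the Euclidean plane. In that plane, the coordinate-wise median [9] and CMP [1] are optimal among deterministic anonymous strategyproof mechanisms. Without predictions, Jia [12] proved median optimality in every Euclidean dimension, exactly for anonymous mechanisms and asymptotically in $n$ for all deterministic ones. For other norms, Gershkov, Moldovanu, and Shi [8] determined which coordinate systems make the median strategyproof, and Hastings [11] bounded its ratio under other social costs.

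Convex menus, nested menus, and reduction to a translation-equivariant rule all appear in the Euclidean arguments of [12, 13]. We use versions of these ideas for $\ell_p$ and combine them with an argument specific to $p\ne2$. Our hard profiles come from [6, 10]. Our contribution is to prove that they are hard for whole classes of mechanisms.

**Randomized Mechanisms.** Barak [4] studied randomly rotated CMP for Euclidean distances. Balkanski, Gkatzelis, and Shahkarami [3] studied randomization with predictions for the maximum cost.

Our mechanism builds on two earlier ideas. One is to offset the gain from manipulation with a component that strictly penalizes lies [15], as in the mixture of the centroid and random dictatorship [7, 17]. The other is the three-agent mechanism studied by Meir [14], which selects each agent with probability proportional to the distance between the other two. Our weights resemble those of that mechanism, with the prediction in the role of one agent.

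## 2 Preliminaries

### 2.1 Settings

A profile $\mathbf x=(x_1,\dots,x_n)$ lists the locations of $n$ agents in $\mathbb R^d$. We write $\|\cdot\|$ for the $\ell_p$ norm and $e_1,\dots,e_d$ for the standard basis. The social cost of a facility $y$ is $\mathrm{SC}(\mathbf x,y)=\sum_i\|x_i-y\|$, and its minimum over $y$ is $\mathrm{OPT}(\mathbf x)$.

For every $n$, a mechanism maps a profile and a prediction $\widehat f\in\mathbb R^d$ to a possibly random facility $M(\mathbf x,\widehat f)$. The prediction does not depend on the reports. The mechanism is *strategyproof in expectation* if, for all $\mathbf x$, $\widehat f$, $i$, and $x_i'$,

$$
\mathbb E\|x_i-M(\mathbf x,\widehat f)\|\le\mathbb E\|x_i-M((x_i',\mathbf x_{-i}),\widehat f)\|.
$$

For deterministic mechanisms we simply say *strategyproof*. Such a mechanism is *continuous* if $M(\cdot,\widehat f)$ is continuous for every $n$ and $\widehat f$.

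A mechanism is *strategyproof in each coordinate* if the displayed inequality holds for every $j$ when $\|v\|$ is replaced by $|v_j|$. CMP and dictatorships are continuous and strategyproof in each coordinate. The latter property is preserved by lotteries that do not depend on the reports.

A mechanism is *$\beta$-robust* if $\mathbb E\,\mathrm{SC}(\mathbf x,M(\mathbf x,\widehat f))\le\beta\,\mathrm{OPT}(\mathbf x)$ for all $n$, $\mathbf x$, and $\widehat f$. It is *$\alpha$-consistent* if this holds with factor $\alpha$ whenever $\widehat f$ is optimal for $\mathbf x$.

### 2.2 RDP Mechanism

**Definition 1 (Random Dictatorship with Predictions).** Fix $\gamma\in[0,\frac12]$. Given $\mathbf x$ and $\widehat f$, let

$$
P=\sum_i\|x_i-\widehat f\|,\qquad Q=\frac1n\sum_{i<j}\|x_i-x_j\|.
$$

If $P=0$, the mechanism $\mathsf{RDP}_\gamma$ returns $\widehat f$. Otherwise, it returns a uniformly random report with probability

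$$
\pi=\min\left\{1,\frac{(1+\gamma)P}{P+Q}\right\},
$$

and returns $\widehat f$ with probability $1-\pi$.

The definition uses only distances, and the proofs of Proposition 1 and of the upper bounds in Theorem 1 use only the metric axioms. They therefore apply in any metric space.

**Proposition 1.** *The mechanism $\mathsf{RDP}_\gamma$ is strategyproof in expectation.*

*Proof.* Suppose agent $i$ reports a point at distance $\delta$ from $x_i$, and use primes for the resulting quantities. Put

$$
a=\|x_i-\widehat f\|,\qquad b=\frac1n\sum_j\|x_i-x_j\|.
$$

Her expected distance to a random report is $b$ when she is truthful, and $b'=b+\delta/n$ after the misreport. The triangle inequality gives

$$
|b-a|\le\frac Pn,\qquad |b'-a|\le\frac{P'}n,\qquad |P'-P|\le\delta,\qquad |Q'-Q|\le\delta. \tag{2.1}
$$

If $P=0$, her truthful cost is zero. If $P'=0$, the misreport costs her $a=b'\ge b$, while the truth costs at most $a$. We may therefore assume $P,P'>0$.

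Let $\rho=P/(P+Q)$. By (2.1),

$$
|\rho'-\rho|=\frac{|(P'-P)Q-P(Q'-Q)|}{(P+Q)(P'+Q')}\le\frac{\delta}{P'+Q'}=\frac{\rho'\delta}{P'}.
$$

The ratio $\pi/\pi'$ lies between $1$ and $\rho/\rho'$. This gives the first inequality below, and the second follows by symmetry:

$$
|\pi'-\pi|\le\frac{\pi'\delta}{P'},\qquad |\pi'-\pi|\le\frac{\pi\delta}{P}. \tag{2.2}
$$

The increase in her expected cost can be written in two ways:

$$
\frac{\pi'\delta}n+(\pi'-\pi)(b-a)=\frac{\pi\delta}n+(\pi'-\pi)(b'-a).
$$

By (2.1) and (2.2), the left side is nonnegative if $P\le P'$, and the right side is nonnegative if $P'\le P$. ∎

## 3 Tight Bounds for RDP

**Theorem 1.** *For $\gamma\in[0,\frac12]$, the mechanism $\mathsf{RDP}_\gamma$ is $\frac{3+\gamma}2$-consistent and $(\sqrt{3+3\gamma}-\sqrt\gamma)^2$-robust in every metric space. In $\ell_p(\mathbb R^d)$, both bounds are exact for this mechanism, for every $p\in[1,\infty]$ and $d\ge1$.*

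We express the expected cost through the ratio $Q/P$, and then give matching instances on a line.

### 3.1 Upper Bounds

*Proof of the upper bounds in Theorem 1.* The case $P=0$ is immediate. Otherwise, the triangle inequality through any candidate facility shows that $Q\le\mathrm{OPT}\le P$, so $t=Q/P\in[0,1]$. A random report has expected social cost $2Q$. Hence the expected cost of the mechanism is

$$
E=2\pi Q+(1-\pi)P.
$$

Let $\lambda=\sqrt{3+3\gamma}-\sqrt\gamma$. On $[0,\frac12]$, this decreases from $\sqrt3$ to $\sqrt2$.

If $t\le\gamma$, then $\pi=1$ and $E=2Q\le\min\{P,2\,\mathrm{OPT}\}$, which implies both bounds. If $t\ge\gamma$ and $t>0$, then $\pi=\frac{1+\gamma}{1+t}$, and

$$
\frac EP=\frac{(3+2\gamma)t-\gamma}{1+t},\qquad \frac EQ=\frac{3+3\gamma}{1+t}-\frac\gamma t. \tag{3.1}
$$

The first expression increases with $t$ and equals $\frac{3+\gamma}2$ at $t=1$. A correct prediction has $P=\mathrm{OPT}$, so this proves consistency.

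For the second expression, the Cauchy–Schwarz inequality gives

$$
3+3\gamma=(\lambda+\sqrt\gamma)^2\le(1+t)\left(\lambda^2+\frac\gamma t\right). \tag{3.2}
$$

Thus $E\le\lambda^2Q\le\lambda^2\,\mathrm{OPT}$. ∎

### 3.2 Tightness

*Proof of tightness in Theorem 1.* Place $n-1\geq1$ agents at $0$ and one at $e_1$. Then $\mathrm{OPT}=1$ and $Q=1-\frac1n$. The correct prediction $0$ gives $t=1-\frac1n$, so the ratio tends to $\frac{3+\gamma}2$ by (3.1).

Predictions on the ray from $0$ through $-e_1$ realize every $t\in(0,1-\frac1n]$. For $\gamma>0$, choose $t=\sqrt\gamma/\lambda\in[\gamma,\frac12]$, which makes (3.2) an equality. For $\gamma=0$, let $t\to0$. In both cases the ratio approaches $\lambda^2$ as $n\to\infty$. ∎

## 4 Lower Bounds in High Dimensions

Throughout this section, $1<p<\infty$ and $\alpha>1$.

**Theorem 2.** *Let $p\ne2$.*

*(a) If a continuous deterministic strategyproof mechanism in $\ell_p(\m{R}^d)$ is $\alpha$-consistent and $\beta$-robust, then*

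$$
\beta\ge\tfrac12\min\{d,\Lambda_p(\alpha)\}-1.
$$

*(b) If such mechanisms exist for every $d$ with the same $\alpha$ and $\beta$, then $\alpha\ge\Gamma_p(\frac1{2\beta+2})$. Consequently, $\mathsf{CMP}_c$ with $c=\frac\beta{\beta+1}$ is $\alpha$-consistent and $(2\beta+3)$-robust in every dimension.*

**Theorem 3.** *Suppose a randomized mechanism in $\ell_p(\mathbb R^d)$ is strategyproof in each coordinate, $\alpha$-consistent, and $\beta$-robust. Then, for every $\alpha'>\alpha$,*

$$
\beta\ge1+\left(1-\frac\alpha{\alpha'}\right)\bigl(\min\{d,\Lambda_p(\alpha')\}-2\bigr).
$$

We first study the outcomes available to a coalition. We then determine the output on profiles with few nonzero entries in each coordinate. Finally, we choose such profiles for which this output is far from optimal.

### 4.1 Menus

A *rule* is a continuous strategyproof map $G:(\mathbb R^d)^n\to\mathbb R^d$. Fix the reports outside a coalition, and let $g(y)$ be the output when all its members report $y$. The coalition's *menu* is $C=g(\mathbb R^d)$. The menu of an empty coalition is a single point.

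Define $J(v)_j=\operatorname{sgn}(v_j)|v_j|^{p-1}$. This is the gradient of $\|v\|^p/p$, and $\langle J(v),v\rangle=\|v\|^p$.

We use one classical theorem [18]. In a finite-dimensional space with a smooth norm, a set is convex if every point of the space has a unique nearest point in it.

**Lemma 1.** *(a) The menu $C$ is closed and convex, and $g(y)$ is its unique nearest point to $y$. Thus, for $z\in C$,*

$$
g(y)=z\iff\langle J(y-z),w-z\rangle\le0\quad\text{for all }w\in C. \tag{4.1}
$$

*(b) If $G(\mathbf x)=z$, then replacing any report $x_i$ by $z+t(x_i-z)$, with $t\ge0$, leaves the output unchanged.*

*Proof.* Change the members' reports from $y$ to $y'$ one at a time. Strategyproofness at each step gives $\|y-g(y)\|\le\|y-g(y')\|$. So $g(y)$ is a nearest point of $C$. In particular, $C$ is the fixed-point set of $g$ and is closed.

Let $w$ be any nearest point to $y$. By strict convexity of the norm, it is the only nearest point to $y+t(w-y)$ for $0<t\le1$. Letting $t\to0$ gives $g(y)=w$. Nearest points are therefore unique, and $C$ is convex.

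Condition (4.1) is the first-order condition for minimizing distance over $C$. It is preserved when $y-z$ is multiplied by $t\ge0$, which proves (b). ∎

The next lemma compares the menus of one coalition as another changes its report.

**Lemma 2 (Nested menus).** *Fix the reports outside two disjoint coalitions. Let $C_1(y)$ be the menu of the first when the second reports $y$. If $w\in C_1(y)$, then $w\in C_1(w)\subseteq C_1(y)$.*

*Proof.* Write $g(x,y)$ for the output and $C_2(x)$ for the second coalition's menu. Since $g(w,y)=w$, Lemma 1(b) gives $g(w,w)=w$.

Take $v\in C_1(w)$ with $v\ne w$, and let $x$ lie strictly between $w$ and $v$. By convexity, $g(x,w)=x$. Lemma 1(b) then gives $g(x,x)=x$ and $g(v,x)=v$.

Put $z=g(x,y)$. Both $x$ and $z$ belong to $C_2(x)$, so $z_t=x+t(z-x)$ satisfies $g(x,z_t)=z_t$ for $0<t\le1$. By Lemma 1(b),

$$
g(z_t+x-z,\,z_t)=z_t.
$$

Letting $t\to0$ gives $g(2x-z,x)=x$. Since $v\in C_1(x)$, condition (4.1) yields $\langle J(x-z),v-x\rangle\le0$. The vector $x-w$ is a positive multiple of $v-x$, so

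$$
\langle J(x-z),x-w\rangle\le0.
$$

Since $w\in C_1(y)$, we also have $\langle J(x-z),w-z\rangle\le0$. Adding the two inequalities gives $\|x-z\|^p\le0$, so $x\in C_1(y)$. Now let $x\to v$. ∎

Write $z+\mathbf x$ for the profile $(z+x_1,\dots,z+x_n)$. A rule $F$ is *equivariant* if $F(z+\mathbf x)=z+F(\mathbf x)$ for all $z$ and $\mathbf x$. By Lemma 1(b), it then also satisfies $F(t\mathbf x)=tF(\mathbf x)$ for $t\ge0$. A fixed prediction can destroy equivariance, but we can recover it locally.

**Lemma 3.** *Suppose a rule $G$ returns $z$ whenever all agents report $z$. For a dense set of points $z$, there is an equivariant rule $F$ such that $F(\mathbf x)=0$ if and only if $G(z+\mathbf x)=z$.*

*Proof.* Let $W_z=\{\mathbf x:G(z+\mathbf x)=z\}$. This set contains the zero profile and is a cone by Lemma 1(b). The relation $\mathbf x\in W_z$ is closed. Hence $z\mapsto\operatorname{dist}(\mathbf x,W_z)$ is finite and lower semicontinuous, and by Baire's theorem it is continuous on a dense $G_\delta$ set.

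Intersect these sets over a countable dense family of profiles. Since the distance is $1$-Lipschitz in $\mathbf x$, we obtain a dense set of points $z$ at which it is continuous for every $\mathbf x$. Fix such a $z$ and define the rules

$$
G_\varepsilon(\mathbf x)=\frac{G(z+\varepsilon\mathbf x)-z}{\varepsilon}.
$$

When one report changes from $0$ to $x_i$, the output cannot move farther from $x_i$. Starting from the zero profile, this gives $\|G_\varepsilon(\mathbf x)\|\le2\sum_i\|x_i\|$.

In each argument, $G_\varepsilon$ is the nearest-point map of a closed convex set. By uniform convexity of the norm, such maps have a common modulus of continuity when their arguments and values are bounded. The Arzelà–Ascoli theorem gives a sequence $\varepsilon\to0$ along which $G_\varepsilon$ converges locally uniformly to a rule $F$.

We have $\mathbf x-G_\varepsilon(\mathbf x)\in W_{z+\varepsilon G_\varepsilon(\mathbf x)}$, so closedness gives $\mathbf x-F(\mathbf x)\in W_z$.

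Conversely, suppose $\mathbf x-y\in W_z$. By the choice of $z$, there are profiles $\mathbf a_\varepsilon\in W_{z+\varepsilon y}$ converging to $\mathbf x-y$. Then $G_\varepsilon(y+\mathbf a_\varepsilon)=y$, so $F(\mathbf x)=y$.

Thus $F(\mathbf x)=y$ exactly when $\mathbf x-y\in W_z$, which proves both assertions. ∎

Condition (4.1) applies $J$ to a report. Equivariance gives a second inequality, in which $J$ is applied to a point of the menu.

**Lemma 4.** *Partition the agents of an equivariant rule into three possibly empty coalitions, and write $h(x,y,r)$ for the output on their common reports. If $h(b,b,0)=b$ and $h(u,b,0)=0$, then $\langle J(b),u\rangle\le0$.*

*Proof.* Let $v=h(u,u,0)$. At $(u,b,0)$, the second coalition has $v$ in its menu. Hence $\langle J(b),v\rangle\le0$ by (4.1).

Lemma 1(b) gives $h(u,u,v)=v$. Translating by $b-u$ shows that $b+v-u$ belongs to the third coalition's menu when the first two report $b$. Since $h(b,b,0)=b$, condition (4.1) gives $\langle J(b),u-v\rangle\le0$. Add the two inequalities. ∎

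### 4.2 Sparse Profiles

A profile is *$s$-sparse* if all its entries are nonnegative and each coordinate is nonzero in at most $s$ reports.

**Proposition 2.** *Let $p\ne2$. Suppose that, for every $z$, a rule $G$ returns $z$ whenever all but at most $2s+1$ agents report $z$. Then $G$ returns $0$ on every $s$-sparse profile.*

*Proof.* It suffices to treat an equivariant rule $F$. Indeed, the rules from Lemma 3 inherit the hypothesis. The conclusion for them gives $G(z+\mathbf x)=z$ for a dense set of $z$, and we then let $z\to0$.

Call an $s$-sparse profile *basic* if all its reports belong to $\{0,e_1,\dots,e_d\}$. We claim that every agent's menu is $\{0\}$ at every basic profile.

Suppose instead that agent $m$ has menu $C\ne\{0\}$ at a basic profile $\mathbf a$. Let $A$ be the set of other agents with nonzero reports, and choose the counterexample to minimize $|A|$. The hypothesis gives $|A|>2s$. Hence the set

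$$
D=\{j:a_i=e_j\text{ for some }i\in A\}
$$

contains at least three coordinates.

*Step 1: Nonzero menu points are positive on $D$.* Fix $i\in A$. When $m$ reports $0$, minimality makes the menu of $i$ equal to $\{0\}$. Thus $0\in C$.

When $m$ reports $b\in C\setminus\{0\}$, the output is $b$. By minimality, agent $i$ could then obtain $0$ by reporting $0$, so $\|a_i-b\|\le\|a_i\|$. Strict convexity of $\|\cdot\|^p$ implies $\langle J(a_i),b\rangle>0$. Therefore

$$
b_j>0\qquad\text{for all }b\in C\setminus\{0\}\text{ and }j\in D. \tag{4.2}
$$

*Step 2: Merging the reports of $A$.* Let $h$ denote the rule on the three coalitions $\{m\}$, $A$, and the remaining agents. Put $I(b)=h(\mathbb R^d,b,0)$, so that $I(tb)=tI(b)$ for $t>0$. We show that

$$
\{0,b\}\subseteq I(b)\subseteq C\qquad\text{for all }b\in C. \tag{4.3}
$$

Move the agents of $A$ to $b$ one at a time. Suppose that, before agent $i$ moves, the menu of $m$ contains $0$ and $b$ and lies in $C$. By Lemma 2, the new menu contains $b$ and lies in $C$.

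Let $w\in C$ be the output after the move when $m$ reports $0$. Before the move, this output was $0$. Condition (4.1) for agent $i$ gives $\langle J(a_i),w\rangle\le0$, so $w=0$ by (4.2). The new menu thus contains $0$ as well, proving (4.3).

*Step 3: A closed cone of menu directions.* Choose $b_0\ne0$ in the relative interior of $C$. Let $K$ be the closure of the cone generated by $I(b_0)$. It is a closed convex cone in the linear span of $C$, and it contains $b_0$.

For $v\in I(b_0)$ and $0<\varepsilon\le1$, convexity gives $h(\varepsilon v,b_0,0)=\varepsilon v$. Translation and Lemma 1(b) yield $h(0,b_0-\varepsilon v,-v)=0$. Letting $\varepsilon\to0$, we obtain

$$
h(0,b_0,-v)=0.
$$

By Lemma 1(b) and continuity, this holds for all $v\in K$. Translating by $v$ gives $v\in I(b_0+v)$.

If $v\in K$ is small enough, then $b_0+v\in C$, and so $v\in C$ by (4.3). Every point of $K$ is therefore a positive multiple of a point of $C$. Consequently, each $b\in K\setminus\{0\}$ satisfies

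$$
b_j>0\ \text{ for all }j\in D,\qquad \{0,b\}\subseteq I(b)\subseteq K. \tag{4.4}
$$

The last inclusion holds for $b\in I(b_0)$ by Lemma 2. It extends to $K$ by scaling and continuity of $h$.

*Step 4: Orthogonality is symmetric along supporting hyperplanes.* Suppose $\langle J(u),v\rangle\le0$ for all $v\in K$, with equality at some $b\in K\setminus\{0\}$. We show that

$$
\langle J(b),u\rangle=0. \tag{4.5}
$$

By (4.1) and (4.4), we have $h(b,b,0)=b$ and $h(u,b,0)=0$. Lemma 4 gives $\langle J(b),u\rangle\le0$.

For the same reasons, $h(0,b,0)=0$ and $h(b+u,b,0)=b$. Translating by $-b$ gives

$$
h(-b,0,-b)=-b,\qquad h(u,0,-b)=0.
$$

Lemma 4, with the last two coalitions exchanged, gives $\langle J(-b),u\rangle\le0$. This proves (4.5).

*Step 5: The contradiction.* Fix $j\in D$, and write $v'=v-v_je_j$. By (4.4), the slice $K_j=\{v\in K:v_j=1\}$ is compact and convex, and it generates $K$.

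Let $b$ minimize $\|v'\|$ over $K_j$, and put $r=\|b'\|$. We have $r>0$ because $D$ contains other coordinates. The first-order condition gives $\langle J(b'),v'\rangle\ge r^p$ on $K_j$.

Set $u=r^qe_j-b'$, so that $J(u)=r^pe_j-J(b')$. Then $\langle J(u),v\rangle\le0$ on $K$, with equality at $b$. By (4.5),

$$
0=\langle J(b),u\rangle=r^q-r^p.
$$

Since $p\ne q$, we get $r=1$.

If $b$ instead maximizes $\|v'\|$ over $K_j$, Hölder's inequality gives $\langle J(b'),v'\rangle\le r^p$ on $K_j$. Applying (4.5) to $-u$ again gives $r=1$.

Hence $\|v'\|=1$ throughout $K_j$, which means that $v_j^p=\frac12\|v\|^p$ for every $v\in K$. This cannot hold at $v=b_0$ for three different coordinates $j$. The claim follows.

*Step 6: General sparse profiles.* We use induction on the number of reports outside $\{0,e_1,\dots,e_d\}$. The claim settles the base case.

Let $x_i$ be such a report. Whenever $x_{ij}>0$, replacing $x_i$ by $e_j$ preserves sparsity and gives output $0$ by induction. By (4.1), the menu of $i$ contains $0$ and lies in $\{w:w_j\le0\}$ for each such $j$. Thus $\langle J(x_i),w\rangle\le0$ on the menu, and reporting $x_i$ also gives $0$. ∎

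### 4.3 Proofs of the Lower Bounds

Robustness supplies the hypothesis of Proposition 2.

**Lemma 5.** *Let $p\ne2$, and let $M$ be continuous, deterministic, strategyproof, $\alpha$-consistent, and $\beta$-robust. Let $\mathbf x$ be a nonnegative profile in which each coordinate is nonzero for at most a fraction $\mu<\frac1{2\beta+2}$ of the agents. Then $\mathrm{SC}(\mathbf x,0)\le\alpha\,\mathrm{OPT}(\mathbf x)$.*

*Proof.* Replicating all agents preserves optimal locations and cost ratios. We may therefore assume that $s=\lfloor\mu n\rfloor$ satisfies $(2s+1)(\beta+1)<n$. Fix a prediction $\widehat f$ that is optimal for $\mathbf x$, and put $G=M(\cdot,\widehat f)$.

Suppose all but $k\le2s+1$ agents report $z$, and $G$ returns $y\ne z$. By Lemma 1(b), moving those $k$ agents to $y$ preserves the output. Robustness gives

$$
(n-k)\|y-z\|\le\beta k\|y-z\|,
$$

contradicting the choice of $n$. Proposition 2 now gives $G(\mathbf x)=0$, and consistency completes the proof. ∎

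We use the following special case of the profiles in [6, 10].

**Lemma 6.** *Let $2\le k\le d$ and $t=1+(k-1)^{1/(p-1)}$. For the profile $\mathbf x=(te_1,\dots,te_k)$, the point $f=e_1+\dots+e_k$ is optimal, and*

$$
R_k:=\frac{\mathrm{SC}(\mathbf x,0)}{\mathrm{OPT}(\mathbf x)}=\left(1+(k-1)^{-1/(p-1)}\right)^{1/q}.
$$

*In particular, $R_k>\alpha$ whenever $k\le\lceil\Lambda_p(\alpha)\rceil$.*

*Proof.* All agents are equally far from $f$. For $j\le k$, the $j$-th partial derivative of the social cost at $f$ is proportional to $(k-1)-(t-1)^{p-1}=0$. The other partial derivatives also vanish, so $f$ is optimal.

Each agent's distance to $f$ is $((t-1)^p+k-1)^{1/p}=(t-1)^{1/q}t^{1/p}$. Her distance to $0$ is $t$, which gives the formula. Finally, $R_k>\alpha$ is equivalent to $k-1<\Lambda_p(\alpha)$. ∎

*Proof of Theorem 2.* For (a), let $k=\min\{d,\lceil\Lambda_p(\alpha)\rceil\}$. If $k>2\beta+2$, then Lemma 5 applies to the profile of Lemma 6 with $\mu=1/k$. It gives $R_k\le\alpha$, a contradiction. Hence $\beta\ge k/2-1$.

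For (b), we use the construction in the proof of [6, Theorem 4]. For each $\mu\in(0,1)$ and all large $d$, it gives a finite nonnegative profile in which each coordinate is nonzero for at most a fraction $\mu$ of the agents. The ratios $\mathrm{SC}(\mathbf x,0)/\mathrm{OPT}(\mathbf x)$ of these profiles tend to $\Gamma_p(\mu)$ as $d\to\infty$.

Lemma 5 gives $\alpha\ge\Gamma_p(\mu)$ for every $\mu<\frac1{2\beta+2}$. By continuity of $\Gamma_p$, this also holds at $\mu=\frac1{2\beta+2}$.

For this $\mu$, we have $1-2\mu=\frac\beta{\beta+1}=c$. By [6, Theorem 2], $\mathsf{CMP}_c$ is $\Gamma_p(\mu)$-consistent and $\Gamma_p(1-\mu)$-robust in every dimension. For $0\le a\le1-\mu$,

$$
\frac{a^{1/p}+(1-\mu-a)/\mu}{(1-a)^{1/p}}\le\frac{(1-a)^{1/q}}\mu\le\frac1\mu.
$$

Thus (1.1) gives $\Gamma_p(1-\mu)\le1+1/\mu=2\beta+3$. ∎

*Proof of Theorem 3.* Let $k=\min\{d,\lceil\Lambda_p(\alpha')\rceil\}$. The assertion is trivial for $k\le2$, so assume $k\ge3$. Take $\mathbf x$ from Lemma 6, keep the prediction fixed at $f$, and let $Y$ be the output on $\mathbf x$.

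Fix $i\le k$. Let $Y'$ be the output when agent $i$ reports $te_i$ and everyone else reports $0$. That profile has optimal cost at most $t$, and the social cost of $Y'$ is at least $t+(k-2)\|Y'\|$. Robustness gives

$$
\mathbb E|Y'_i|\le\mathbb E\|Y'\|\le\frac{(\beta-1)t}{k-2}.
$$

Now move each agent $l\ne i$ from $0$ to $te_l$, one at a time. Both of her reports have $i$-th coordinate zero. Strategyproofness in coordinate $i$, applied in both directions, shows that the expected absolute value of the output's $i$-th coordinate does not change. Hence $\mathbb E|Y_i|=\mathbb E|Y'_i|$, and

$$
\mathbb E\|te_i-Y\|\ge t\left(1-\frac{\beta-1}{k-2}\right).
$$

Summing over $i$ and using consistency gives $\alpha\ge R_k\bigl(1-\frac{\beta-1}{k-2}\bigr)$. Since $R_k>\alpha'$, the theorem follows. ∎

We can now compare the three classes at the same consistency.

**Corollary 1.** *Let $1<p<\infty$ and $d\ge2^p$. Among $\frac32$-consistent mechanisms in $\ell_p(\mathbb R^d)$:*

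1. *a mechanism that is strategyproof in expectation achieves robustness $3$;*
2. *if $p\ne2$, every continuous deterministic strategyproof mechanism has robustness at least $2^{p-4}-1$;*
3. *every mechanism that is strategyproof in each coordinate has robustness at least $2^{p-7}/p$.*

*Proof.* The first item follows from Proposition 1 and Theorem 1 with $\gamma=0$.

For $1<\alpha\le2$, put $y=\alpha^{1/(p-1)}$. Bernoulli's inequality gives

$$
\alpha^q-1=\alpha y-1\le(\alpha-1)\,y^{\alpha/(\alpha-1)}.
$$

The quantity $\alpha^{\alpha/(\alpha-1)}$ increases to $4$ on $(1,2]$, so $\Lambda_p(\alpha)\ge\frac14(\alpha-1)^{1-p}$. In particular, $\Lambda_p(\frac32)\ge2^{p-3}$, and Theorem 2(a) gives the second item.

For the third item, take $\alpha'=\frac32+\frac1{2p}$. Then $\Lambda_p(\alpha')\ge2^{p-3}/e\ge2^{p-5}$ and $1-\frac3{2\alpha'}\ge\frac1{4p}$. For $p\ge6$, Theorem 3 gives

$$
\beta\ge1+\frac{2^{p-5}-2}{4p}\ge\frac{2^{p-7}}p.
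$$

For $p<6$, the claimed bound is less than $1$. ∎

## 5 Conclusion

For $1<p<\infty$ with $p\ne2$, continuous deterministic mechanisms can improve the dimension-independent robustness of CMP by at most a factor of two and an additive constant, at any given consistency. Strategyproofness in expectation allows an exponential improvement: consistency $\frac32$ is compatible with robustness $3$ for all $p$ and $d$. For large $p$ and $d$, this requires giving up strategyproofness in the individual coordinates.

Two questions remain. The first is whether, for every $\varepsilon>0$, consistency $1+\varepsilon$ is compatible with robustness independent of $p$ and $d$. The second is whether continuity can be dropped from Theorem 2. Jia [12] showed that unanimity and strategyproofness imply continuity for Euclidean distances, and the same statement for $\ell_p$ would remove the assumption.

**AI Use Statement.** This paper was produced by an AI system. Its proofs have not been independently reviewed.
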